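# How Small an Experiment Can Improve Treatment Prioritization? Sharp Bounds in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Loría, Hou, and Loría find that ranking $K$ population cells by estimated effects overtakes a baseline ranking at an experiment size proportional to $K$. We determine how far any procedure can lower this requirement. In our model the experiment is balanced, errors are Gaussian, and each baseline is shared by two cells whose effects differ by a known amount in an unknown direction. Average effects by baseline are known and evenly spaced. To beat the baseline ranking at a given capacity with high probability, an experiment of order $K^{1/3}$ is necessary and sufficient. Beating it at all capacities at once takes $K^{1/3}(\log K)^{2/3}$, and beating it in Qini takes a size independent of $K$. We obtain the sharp constant in each case. If the data must also certify the improvement, without assuming that the differences exist, the three orders become $K^{3/5}(\log K)^{-1/5}$, $K^{3/5}(\log K)^{1/5}$, and $K^{1/2}$. The gains from such small experiments are reliable but small: a fixed share of the attainable gain still requires order $K$.

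**Keywords:** treatment prioritization, experiment size, minimax lower bounds, safe policy improvement

## 1. Introduction

An organization that already ranks people by a baseline prediction may run an experiment in the hope of ranking them better. Suppose it knows the average effect at each baseline, the **baseline-conditioned average treatment effect (BATE)**, and ranks by it. The only thing left to learn is how effects differ among people who share a baseline. Fernández-Loría, Hou, and Loría (2022), henceforth FHL, call the variance of these differences **forgone heterogeneity**.

FHL divide the population into $K$ cells and rank the cells by unbiased effect estimates. With forgone heterogeneity $U$ and outcome variance $w$, this overtakes the baseline ranking once the experiment treats on the order of $Kw/U$ people. They note that the size depends on the estimator, and they leave open how much weight estimated departures from the BATE should receive at each capacity.

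*What is the smallest experiment with which any procedure reliably beats the baseline ranking?* We answer this in a Gaussian version of FHL's balanced cell experiment, with two cells per baseline, known and evenly spaced BATEs, and the same forgone heterogeneity at every baseline. The answer depends on what the organization is willing to assume.

*Winning.* Suppose it knows how much heterogeneity there is, but not which cells are better. A small experiment gives a weak signal about each cell, which justifies exchanges only in a narrow band around the treatment cutoff. Each exchange is little better than a coin flip, but their total can be reliably positive. If $s$ is the signal's strength, the band holds on the order of $Ks$ cells, and a reliable total needs on the order of $s^{-2}$ exchanges. This suggests $Ks^3\asymp1$, or an experiment of order $K^{1/3}$. We prove that this is optimal and find the constant.

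*Certifying.* Suppose instead that it will change its ranking only when the data vouch for the change. Detecting heterogeneity somewhere is then insufficient, because there might be none in the narrow band that matters. Excluding that possibility raises the exponent to $3/5$.

**Table 1. Experiment size required by the best procedure.** Entries are orders in $K$ under Assumptions 1 and 2, with the other parameters fixed. Each has matching upper and lower bounds, and the middle column has sharp constants.

| Beat the baseline ranking | Winning | Certifying |
|---|---|---|
| In Qini | $1$ | $K^{1/2}$ |
| At a given capacity | $K^{1/3}$ | $K^{3/5}(\log K)^{-1/5}$ |
| At every capacity | $K^{1/3}(\log K)^{2/3}$ | $K^{3/5}(\log K)^{1/5}$ |

In FHL's Gaussian analysis of unbiased estimates, the three rows share one threshold. Optimizing over procedures separates them. It also shows that a ranking can win at every capacity using data too weak to reveal that any heterogeneity exists.

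## 2. Improving a Ranking

**Assumption 1 (Gaussian cell experiment).** There are $K=2J$ equally likely cells, in $J$ baseline groups of two. Group $j$ has BATE $b_j=b_1-(j-1)/(gJ)$, and its cells have effects
$$\beta_{j\pm}=b_j\pm\sqrt U\,\zeta_j .$$
An experiment of size $n$ yields independent estimates $\hat\beta_{j\pm}\sim\mathcal N(\beta_{j\pm},Kw/n)$. The vector $\zeta\in\mathbb R^J$ is fixed and unknown. The BATEs and $g,U,w>0$ are known.

Here $g$ is the density of the BATE. We call the population **heterogeneous** if $\zeta\in\{-1,1\}^J$, so that forgone heterogeneity equals $U$ at every baseline. Two numbers summarize the problem:
$$L=gJ\sqrt U,\qquad s^2=\frac{nU}{Jw}.$$
The first counts the groups in a BATE interval of length $\sqrt U$. The second is the signal-to-noise ratio in one group, since
$$Z_j=\frac{s\,(\hat\beta_{j+}-\hat\beta_{j-})}{2\sqrt U}\sim\mathcal N(s\zeta_j,1).$$
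A group's **favored cell** is the one with the larger estimate.

**Assumption 2 (Many cells).** $K\to\infty$ with $2/K\le g^2U\le1$, or equivalently $\sqrt J\le L\le J$.

The parameters may vary with $K$. Since the BATE has variance about $1/(12g^2)$, the assumption allows the baseline to miss any fixed share of effect variance between $0$ and $12/13$.

### 2.1 Measuring Improvement

A **ranking** specifies the share $\pi_i(u)\in[0,1]$ of each cell $i$ treated at each capacity $u$. The shares are nondecreasing in $u$ and average to $u$. This allows ties and lotteries, and an average of rankings is again a ranking. The **baseline ranking** $\pi^0$ treats groups in order of their BATEs, with the cells of a group tied. The **gain** from $\pi$ is
$$G(u)=\frac1K\sum_i\{\pi_i(u)-\pi_i^0(u)\}\beta_i .$$
A ranking wins **in Qini** if $\int_0^1G>0$, **at capacity $u$** if $G(u)>0$, and **everywhere** if $G(u)>0$ for all $u\in(0,1)$. The last is a strict form of FHL's uniform dominance.

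A **rule** turns data into a ranking, possibly at random. Fix $\alpha\in(0,1/4)$ and let $z=\Phi^{-1}(1-\alpha)$.

**Definition 1 (Winning size).** The sizes $n_{\rm Q}$, $n_u$, and $n_{\rm all}$ are the infima of those $n$ at which some rule wins, in the corresponding sense, with probability at least $1-\alpha$ in every heterogeneous population.

**Definition 2 (Certifying size).** Now allow a rule to abstain. The sizes $\bar n_{\rm Q}$, $\bar n_u$, and $\bar n_{\rm all}$ are the infima of those $n$ at which some rule has both of these properties:

- For every $\zeta\in\mathbb R^J$, it issues a ranking that fails to win with probability at most $\alpha$.
- In every heterogeneous population, it issues a ranking with probability at least $1-\alpha$.

FHL's simulations compare curves averaged over repeated experiments. That criterion gives no positive threshold once the rule may vary, because the rule in Proposition 1 has a nonnegative mean gain at every capacity, and a positive mean Qini gain, for every $n>0$. We therefore study the outcome of the single experiment an organization runs.

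### 2.2 Related Work

Most sample-size results for allocation aim at near-optimal value. Manski and Tetenov (2016) size trials this way, and Casacuberta and Hardt (2026) show that coarse estimates suffice, with a sample roughly linear in the number of groups. Chen et al. (2025) and Koch et al. (2026) study the expected welfare of selection rules given many noisy Gaussian estimates. We study the probability of beating an incumbent ranking.

Bastani, Bastani, and McLaughlin (2025) and Chernozhukov et al. (2025) trade a policy's value against confidence in its improvement. The former show that the most significant policy moves treatment probabilities in proportion to effect over variance. Our ranking in Section 3 applies that principle at every cutoff at once.

Definition 2 follows the abstention framework of Bastani, Bastani, and Chen (2026). They separate finding an improving policy from showing that one exists, for monotone algorithms and constant incumbents without a capacity constraint. Our lower bounds cover all rules, in a different problem where leaving the incumbent has a known cost.

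The $K^{1/2}$ rate is the classical rate for detecting a dense Gaussian signal, and our mixture arguments follow that literature (Ingster and Suslina 2003). The Qini results are short consequences of classical testing theory. Our main contribution is the last two rows of Table 1, which to our knowledge are new.

Section 3 studies winning, Section 4 certifying, and Section 5 the size of the gain. All proofs are in Appendix A.

## 3. Winning with Weak Signals

Qini pools evidence from the whole population, so the number of cells drops out.

**Proposition 1 (Winning in Qini).** *Under Assumption 1, the largest probability of winning in Qini that a rule can guarantee over heterogeneous populations is exactly $\Phi(\sqrt{nU/w})$. Hence $n_{\rm Q}=z^2w/U$.*

The rule attaining this only reorders cells within groups. Winning at a given capacity requires exchanges between groups, and each exchange gives up some BATE.

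### 3.1 Winning at One Capacity

Let $r_j=\tanh(s|Z_j|)$ and $\bar r=\max_jr_j$. If the signs $\zeta_j$ were fair coin flips, $\sqrt U r_j$ would be the favored cell's expected departure from its BATE, given the data.

The **lottery ranking** gives each person an independent number $\omega$, uniform on $[0,\bar r]$, and the score
$$b_j\pm\sqrt U\,\omega\,\mathbf 1\{\omega\le r_j\},$$
with the plus sign in the favored cell. All scores above $b_1$ are then merged into one tie, as are all scores below $b_J$. At any cutoff between $b_J$ and $b_1$, the share of a cell that changes sides is proportional to the expected benefit of the change, and is zero if that benefit is negative.

Define
$$\lambda^2=\tfrac43\sqrt{2/\pi}\;Ls^3,\qquad\text{so that}\qquad n=\frac w4\left(\frac{9\pi\lambda^4K}{g^2U^4}\right)^{1/3}.\tag{1}$$

**Proposition 2 (The cube-root law).** *Under Assumptions 1 and 2, fix $u\in(0,1)$ and $\lambda>0$. The largest probability of winning at $u$ that a rule can guarantee over heterogeneous populations converges to $\Phi(\lambda)$. The lottery ranking attains this limit. Hence*
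$$n_u\sim\frac w4\left(\frac{9\pi z^4K}{g^2U^4}\right)^{1/3}.$$

For a sense of scale, let $\alpha=0.05$ and let the baseline miss a fifth of effect variance. At $K=10{,}000$, the asymptotic formula is about 1% of FHL's size at the margin, $Kw/U$. The density $g$, which cancels from FHL's comparison, now matters because it sets how many exchanges are available.

The lottery ranking does not depend on $u$. It thus answers one version of FHL's question about weights: in this model, if the objective is the probability of winning, one ranking is asymptotically optimal at each capacity.

### 3.2 Winning at Every Capacity

Distant cutoffs rely on different cells, and a win everywhere needs all of them to work out. The effective number of separate cutoffs is
$$N=J/L^{2/3}=\{J/(g^2U)\}^{1/3}.$$

**Proposition 3 (The cost of uniform dominance).** *Under Assumptions 1 and 2, fix $\delta\in(0,2)$.*

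*(a) If $\lambda^2=(2+\delta)\log N$, the lottery ranking wins everywhere with probability tending to one, uniformly over heterogeneous populations.*

*(b) If $\lambda^2=(2-\delta)\log N$, every rule wins everywhere with probability at most $1/2+o(1)$ in some heterogeneous population.*

*Hence*
$$n_{\rm all}\sim\frac w4\left(\frac{4\pi K\log^2\{K/(g^2U)\}}{g^2U^4}\right)^{1/3}.$$

**Corollary 1 (Winning before detecting).** *Under Assumptions 1 and 2, hold $g^2U$ fixed and let $\lambda^2=3\log N$. In heterogeneous populations, the lottery ranking wins everywhere with probability tending to one. Yet for every test of $\zeta=0$, power in some heterogeneous population exceeds size by at most $o(1)$.*

### 3.3 Beyond Gaussian Pairs

The cube-root upper bound does not require Assumption 1. A **block** is a set of consecutive baseline groups. A capacity is **inside** a block if the baseline ranking treats some but not all of it.

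**Proposition 4 (General cells).** *Suppose $K$ equally likely cells form groups of at most $q$, ordered by their mean effects (BATEs). Suppose the cell estimates are independent and unbiased, with variances at most $\sigma^2=Kw/n$. Take a block with $m$ cells, BATE range $R$, and mean squared departure from the BATE equal to $U>0$. There is a rule that wins at every capacity inside the block and has zero gain elsewhere, except with probability at most*
$$\frac{4\sigma^2}{mU}+\frac{4qR^2(U+\sigma^2)}{U^2}.$$

This covers binary outcomes and FHL's groups of five. Suppose $\sigma^2\ge U$, $R\le m/(gK)$, and $m$ lies between $8\sigma^2/(\alpha U)$ and twice that. The bound is then at most $\alpha$ once $n\ge(16w/\alpha)\{qK/(g^2U^4)\}^{1/3}$.

## 4. Certifying the Improvement

The rules so far take heterogeneity on trust. If $\zeta=0$, none of them can gain, and exchanges between groups lose. The next proposition gives the price of removing that trust.

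**Proposition 5 (The cost of a certificate).** *Under Assumptions 1 and 2, for fixed $u\in(0,1)$,*
$$\bar n_{\rm Q}\asymp\frac{w\sqrt K}{U},\qquad
\bar n_u\asymp w\left(\frac{K^3}{g^2U^6\log K}\right)^{1/5},\qquad
\bar n_{\rm all}\asymp w\left(\frac{K^3\log K}{g^2U^6}\right)^{1/5}.$$
*The implied constants depend only on $\alpha$.*

The exponents come from comparing two distances. Even the strongest signals justify an exchange only within about $Ls\sqrt{\log J}$ groups of the cutoff. Heterogeneity could also be absent from about $s^{-4}$ groups there without the data showing it. A certificate becomes possible when the first distance exceeds the second. If the empty stretch could lie anywhere, it can be longer by a factor of $\log J$.

The rule attaining the last two rates uses the data in two ways. It counts moderately large signals to confirm heterogeneity in a block, and it exchanges only cells with extreme signals. It needs no held-out sample.

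FHL advise checking a ranking at the capacity where it will be used. In this model, with $g^2U$ fixed, certifying there takes $K^{1/10-o(1)}$ times as much data as certifying in Qini.

## 5. How Much Is Gained?

Let $G^*(u)$ be the gain from ranking by the true effects.

**Proposition 6 (Small experiments give small gains).** *Under Assumptions 1 and 2, fix $u\in(0,1)$. There is a constant $C_u$ such that, for large $K$, every rule satisfies*
$$\mathbb E\,G(u)\le C_u\,(s^2+s/L)\,G^*(u)$$
*in some heterogeneous population.*

Securing a fixed share of $G^*(u)$ therefore requires $s$ bounded away from zero, or $n$ of order $Kw/U$. For that goal, the order of FHL's formula cannot be lowered.

## 6. Discussion

An experiment can be large enough to improve a ranking, too small to prove that it did, and far too small to deliver most of the possible gain. Table 2 summarizes these three stages.

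**Table 2. Three goals at a given capacity.**

| Goal | Size | What drives it |
|---|---|---|
| Win reliably | $K^{1/3}$ | Enough weakly favorable exchanges |
| Certify the win | $K^{3/5}(\log K)^{-1/5}$ | Evidence of heterogeneity where exchanges are affordable |
| Gain a fixed share | At least order $K$ | Informative estimates of individual cells |

The lower bounds apply to any larger class of populations containing ours, but they rely on two features of the experiment. The first is Gaussian noise, which approximates binary outcomes only when each cell has many treated people. The second is the balanced design, so experiments that concentrate on a known cutoff are not covered. The sharp constants also use paired cells, even spacing, and a known $U$. Whether shrinkage estimators in common use can approach these sizes remains open.

## References

Bastani H, Bastani O, Chen S (2026). A hierarchy of policy learning problems. arXiv:2607.03385.

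Bastani H, Bastani O, McLaughlin B (2025). Beating the winner's curse via inference-aware policy optimization. arXiv:2510.18161.

Casacuberta S, Hardt M (2026). Good allocations from bad estimates. arXiv:2601.05597.

Chen J, Lei L, Sudijono T, Sun L, Xie T (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

Chernozhukov V, Lee S, Rosen AM, Sun L (2025). Policy learning with confidence. Working paper.

Erdős P (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51:898–902.

Fernández-Loría C, Hou Y, Loría J (2022). When do experiments improve treatment prioritization? arXiv:2206.12532, revised version.

Ingster YI, Suslina IA (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Koch B, Chou W, Bibaut A, Kallus N (2026). Policy learning with weak signals. arXiv:2610.10167.

Manski CF, Tetenov A (2016). Sufficient trial size to inform clinical practice. *Proceedings of the National Academy of Sciences* 113:10518–10523.

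Servedio RA (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity* 16:180–209.

von Bahr B, Esseen CG (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36:299–303.

## Appendix A. Proofs

A larger experiment can imitate a smaller one by adding noise. Success at one size therefore implies success at all larger sizes. The sums $\hat\beta_{j+}+\hat\beta_{j-}$ are independent of $Z$ and their law does not involve $\zeta$, so we count them as part of a rule's randomization.

Write $\epsilon_j=\zeta_j\operatorname{sgn}Z_j$, so that the favored cell has effect $b_j+\sqrt U\epsilon_j$. The identity $\phi(y-s)/\phi(y+s)=e^{2sy}$ gives two facts:

- In a fixed heterogeneous population, given $|Z|=(|Z_j|)_j$, the $\epsilon_j$ are independent signs with means $r_j$.
- The same holds given $Z$ under the **uniform prior** on $\{-1,1\}^J$.

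In both cases the $|Z_j|$ are independent copies of $|\mathcal N(s,1)|$.

For a position $y\in[1,J]$, define
$$x_j(y)=\frac{|j-y|}L,\qquad a_j(y)=\{r_j-x_j(y)\}_+,$$
$$Q(y)=\sum_ja_j(y)^2,\qquad\Gamma(y)=\sum_ja_j(y)\{\epsilon_j-x_j(y)\}.$$
Finally, let $\eta=2s\sqrt{\log J}$. If $s\le1$ and all $|\zeta_j|\le1$, a Gaussian tail bound and a union bound give
$$\mathbb P(\bar r\le\eta)\to1.\tag{2}$$

### A.1 Tools

**Lemma A.1 (Gain at a cutoff).** *For any ranking, let $k=\lceil uJ\rceil$ and $d_j=\pi_{j+}(u)-\pi_{j-}(u)$. Then*
$$KG(u)/\sqrt U\le\sum_j\{d_j\zeta_j-|d_j|x_j(k)\}.$$

*Proof.* Let $e_j$ be the change in the sum of group $j$'s two shares, relative to the baseline ranking. Since $\sum_je_j=0$,
$$KG(u)=\sum_j\{\sqrt Ud_j\zeta_j+e_j(b_j-b_k)\}.$$
For $j<k$ the baseline treats both cells fully, so $e_j\le-|d_j|$. For $j>k$ it treats neither, so $e_j\ge|d_j|$. Now use $b_j-b_k=\sqrt U(k-j)/L$. ∎

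The next lemma shows that no choice of weights, however uneven, beats the normal approximation by more than a vanishing amount. Separating large from small weights is a standard device for linear threshold functions (Servedio 2007).

**Lemma A.2 (Nearly fair signs).** *Let $\epsilon_j$ be finitely many independent signs with means $r_j\in[0,\eta]$. Let $x_j\ge0$ satisfy $\sum_j(r_j-x_j)_+^2\le\lambda^2$. As $\eta\to0$ with $\lambda\ge0$ bounded, uniformly over all such inputs and all real $d_j$,*
$$\mathbb P\Big(\sum_j(d_j\epsilon_j-|d_j|x_j)>0\Big)\le\Phi(\lambda)+o(1).$$

*Proof.* Sort so that $|d_1|\ge|d_2|\ge\cdots$, padding with zeros, and let $m=\lceil\eta^{-1/2}\rceil$. The sum is at most $A+B$, where
$$A=\sum_{j\le m}d_j\epsilon_j,\qquad B=\sum_{j>m}(d_j\epsilon_j-|d_j|x_j).$$
Making the first $m$ signs fair changes probabilities by at most $m\eta=o(1)$, so assume they are fair. Then $A$ is symmetric and independent of $B$.

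Put $a=|d_{m+1}|$ and $\sigma^2=\sum_{j>m}d_j^2$. If $\sigma=0$, the probability is at most $1/2$. Otherwise, Cauchy–Schwarz gives $\mathbb EB\le\lambda\sigma$, and $(1-\eta^2)\sigma^2\le\operatorname{Var}B\le\sigma^2$.

*Case 1: $\sigma\ge m^{1/6}a$.* Let $\lambda'=\lambda/\sqrt{1-\eta^2}$. The Berry–Esseen theorem gives
$$\mathbb P(A+B>0)\le\mathbb E\,\Phi\big(\lambda'+A/\sqrt{\operatorname{Var}B}\big)+O(m^{-1/6}).$$
The expectation is at most $\Phi(\lambda')$, because $\Phi(\lambda'+v)+\Phi(\lambda'-v)\le2\Phi(\lambda')$ when $\lambda'\ge0$.

*Case 2: $\sigma<m^{1/6}a$.* Let $t=(\lambda+m^{1/6})\sigma=O(m^{1/3}a)$. Chebyshev's inequality gives $\mathbb P(B>t)\le m^{-1/3}$. By Erdős (1945), a sum of $m$ fair signs with weights at least $a$ in absolute value falls in any open interval of length $2a$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. Hence $\mathbb P(-t<A\le0)=O(m^{-1/6})$, and $\mathbb P(A+B>0)\le1/2+o(1)$. ∎

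**Lemma A.3 (Signal near a cutoff).** *Under Assumptions 1 and 2, suppose $\lambda^2$ in (1) is bounded away from zero and is $O(\log J)$. Call $y$ interior if $2L\eta\le y\le J-2L\eta$. In a heterogeneous population, with probability tending to one, $\bar r\le\eta$ and, uniformly in $y\in[1,J]$:*

*(a) $(1/2-o(1))\lambda^2\le Q(y)\le(1+o(1))\lambda^2$;*

*(b) $Q(y)=(1+o(1))\lambda^2$ for interior $y$;*

*(c) $Q$ and $\Gamma$ change by $O(\eta)$ when $y$ changes by at most one.*

*Proof.* The hypotheses give
$$\eta=O\big(L^{-1/3}(\log J)^{5/6}\big)\le J^{-1/6+o(1)},\qquad L\eta=L^{2/3}J^{o(1)}.\tag{3}$$
By (2), we may replace each $r_j$ by $\min(r_j,\eta)$. Part (c) holds because $O(L\eta)$ terms are nonzero and each is $O(1/L)$-Lipschitz in $y$. So it suffices to treat integer $y$.

Comparison with an integral gives $\sum_{i\ge0}(r-i/L)_+^2=Lr^3/3+O(r^2)$. Dominated convergence gives $\mathbb E\min(r_j,\eta)^3\sim2\sqrt{2/\pi}\,s^3$. Thus each side of $y$ contributes at most $(1/2+o(1))\lambda^2$ to $\mathbb EQ(y)$, with equality if that side has at least $L\eta$ groups. At least one side always does, and both do for interior $y$.

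The terms of $Q(y)$ are independent and lie in $[0,\eta^2]$. By Chernoff's bound, a relative deviation of $1/\log J$ has probability at most
$$2\exp\{-\mathbb EQ(y)/(3\eta^2\log^2J)\}=o(1/J).$$
A union bound finishes the proof. ∎

**Lemma A.4 (Reordering a block).** *Measure mass in cells, and take a block with BATE range at most $R$. Split each of its groups into a front part, a back part of the same mass, and a remainder whose departures from the BATE total zero. Let the front parts have total mass $h$ and total departure $D$. Within the block, rank the front parts first as one tie, then the remainders in baseline order (each as a tie), then the back parts as one tie. If $D>Rh$, the gain is positive at every capacity inside the block and zero elsewhere.*

*Proof.* The departures treated by the baseline ranking always total zero. Let the block have mass $m$, of which $v\in(0,m)$ is treated.

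If $v\le h$, the new ranking collects departures $vD/h$ and gives up at most $Rv$ in BATE. If $m-v\le h$, the same holds with $m-v$ in place of $v$, since the back parts have total departure $-D$.

Otherwise it collects $D$, treating the front parts and the first $v-h$ of the remainders. The baseline ranking treats some mass $f\in[0,h]$ of front parts, the same mass of back parts, and the first $v-2f$ of the remainders. The two allocations share a mass of at least $f+\min(v-h,v-2f)\ge v-h$. So the BATE given up is at most $Rh$. ∎

**Lemma A.5 (Hiding an empty stretch).** *Let $P$ be the law of $Z$ under the uniform prior. Take $\nu$ disjoint sets of at most $M$ groups each. Let $P_k$ be the law when $\zeta_j$ is set to zero on the $k$th set. The total variation distance between $\nu^{-1}\sum_kP_k$ and $P$ is at most $\{(e^{Ms^4}-1)/\nu\}^{1/2}$.*

*Proof.* Under $P$, each $Z_j$ has density $f(y)=\phi(y)e^{-s^2/2}\cosh(sy)$. Since $1/\cosh v\le1-v^2/2+v^4/4$,
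$$\int\phi^2/f\le e^{s^2/2}(1-s^2/2+3s^4/4)\le e^{s^4}.$$
So under $P$ the ratios $dP_k/dP$ are independent, with mean one and variance at most $e^{Ms^4}-1$. Apply Cauchy–Schwarz to their average. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.** Over the capacities inside group $j$, mix the order that treats the favored cell first with the baseline tie. Give the former weight $|Z_j|/\max_i|Z_i|$. The unmixed order has a triangular gain curve with base $1/J$ and height $\sqrt U\epsilon_j/K$. Therefore
$$\int_0^1G=\frac{\sqrt U}{K^2\max_i|Z_i|}\sum_j\zeta_jZ_j .$$
The sum is $\mathcal N(s\|\zeta\|^2,\|\zeta\|^2)$. For every $\zeta\ne0$, the rule thus wins with probability $\Phi(s\|\zeta\|)$. In a heterogeneous population this is $\Phi(\sqrt{nU/w})$. The claim about mean gains in Section 2.1 follows from $\mathbb E[\epsilon_j\mid|Z|]=r_j>0$.

Conversely, Lemma A.1 gives $\int G\le(\sqrt U/K)\sum_j\zeta_j\int d_j$. So no ranking wins under both $\zeta$ and $-\zeta$. The two winning probabilities then sum to at most one plus the total variation distance between $\mathcal N(s\zeta,I)$ and $\mathcal N(-s\zeta,I)$. This bound equals $2\Phi(s\sqrt J)$. ∎

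**Lemma A.6 (Gain of the lottery ranking).** *For each $u\in(0,1)$ there is a position $y(u)\in[1,J]$, depending on the data only through $|Z|$, such that $|y(u)-uJ|\le L\bar r+1$ and $\Gamma(y(u))>0$ implies $G(u)>0$.*

*Proof.* Let $c$ be the upper $u$-quantile of the unmerged scores, clipped to $[b_J,b_1]$. Define $y=y(u)$ by $c=b_1-(y-1)/(gJ)$. The distribution of scores depends only on $|Z|$. Each score is within $\sqrt U\bar r$ of its BATE, which gives the bound on $y$.

Both rankings treat the same mass, so
$$KG(u)\ge\sum_i\pi_i(u)(\beta_i-c)-2\sum_j(b_j-c)_+ .\tag{4}$$
Suppose no clipping occurred. Then the ranking treats:

- a share $a_j(y)/\bar r$ of the favored cell, if $b_j<c$;
- the whole group except a share $a_j(y)/\bar r$ of the other cell, if $b_j>c$;
- a share $r_j/\bar r$ of the favored cell plus equal shares of both cells, if $b_j=c$.

In each case, group $j$ contributes $\sqrt Ua_j(y)\{\epsilon_j-x_j(y)\}/\bar r$ to the right side of (4). The total is $\sqrt U\,\Gamma(y)/\bar r$.

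If clipping occurred, the ranking treats only a fraction $f>0$ of the top tie, or omits only a fraction $f>0$ of the bottom tie. The right side of (4) is then $f\sqrt U\,\Gamma(y)/\bar r$, with $y=1$ or $y=J$. ∎

**Proof of Proposition 2.** For the bound on all rules, use the uniform prior and condition on $Z$ and the rule's randomization. Lemma A.3 gives $Q(\lceil uJ\rceil)\le(1+o(1))\lambda^2$ and $\bar r\le\eta$ with probability tending to one. Lemmas A.1 and A.2 then bound the winning probability by $\Phi(\lambda)+o(1)$. The worst case over $\zeta$ is no larger than the prior average.

For the lottery ranking, fix a heterogeneous $\zeta$ and condition on $|Z|$ in the event of Lemma A.3. The position $y(u)$ is then fixed and interior. The sum $\Gamma(y(u))$ has independent terms of size $O(\eta)$. Its mean is $Q(y(u))\to\lambda^2$, and its variance is $\sum_ja_j^2(1-r_j^2)\to\lambda^2$. By the Berry–Esseen theorem, it is positive with probability tending to $\Phi(\lambda)$. Apply Lemma A.6.

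Taking $\lambda$ slightly above and slightly below $z$ in (1) gives $n_u$. ∎

**Proof of Proposition 3.** Note that $J^{1/3}\le N\le J$, so powers of $\log J$ are $N^{o(1)}$.

(a) Condition on $|Z|$ in the event of Lemma A.3. By Lemma A.6, it suffices to show that $\Gamma>0$ on $[1,J]$. Write
$$\Gamma=Q+\Xi,\qquad\Xi(y)=\sum_ja_j(y)(\epsilon_j-r_j).$$
By Hoeffding's inequality, $\sum_jv_j(\epsilon_j-r_j)\le-t$ has probability at most $\exp\{-t^2/(2\|v\|^2)\}$.

Choose $\gamma\in(0,1/4)$ with $(1-\gamma)^2(2+\delta)>2$. Take a grid in $[1,J]$ with spacing $\rho=L^{2/3}/\log J$, which has $N^{1+o(1)}$ points. Each of the following events has probability tending to one.

1. At every grid point, $\Xi>-(1-\gamma)\lambda^2$. Each point fails with probability at most $N^{-(1-\gamma)^2(2+\delta)/2+o(1)}$.
2. At every grid point within $3L\eta$ of an end, $\Xi>-\lambda^2/4$. By (3) there are $O(\log^2J)$ such points, and each fails with probability at most $e^{-\lambda^2/33}$.
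3. For every integer $y$ and its nearest grid point $y'$, $\Xi(y)>\Xi(y')-1$. Indeed, (3) gives $\|a(y)-a(y')\|^2=O(L\eta\,\rho^2/L^2)=O((\log J)^{-7/6})$, so each failure has probability $o(1/J)$.

Use events 1 and 3 at interior integers, and events 2 and 3 at the others. With Lemma A.3(a,b), they give $\Gamma(y)\ge(\gamma-o(1))\lambda^2-1\to\infty$ at every integer $y$. Lemma A.3(c) extends positivity to all of $[1,J]$.

(b) Use the uniform prior. Condition on $Z$ in the event of Lemma A.3, and on the rule's randomization, so that the ranking is fixed. Let $\mu$ be the conditional law of $\epsilon$. By (3), we can choose $\nu=N^{1-o(1)}$ integers $k\in[1,J]$ spaced more than $2L\eta$ apart.

For each such $k$, let $\mu_k$ make the signs independent with means $r_j-a_j(k)=\min\{r_j,x_j(k)\}$. Apply Lemma A.1, and Lemma A.2 with $\lambda=0$. They show that the ranking wins at capacity $(k-\frac12)/J$ with $\mu_k$-probability at most $1/2+o(1)$. So it wins everywhere with probability at most $1/2+o(1)$ under the mixture $\nu^{-1}\sum_k\mu_k$. It remains to show that this mixture approaches $\mu$ in total variation.

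The ratios $\Psi_k=d\mu_k/d\mu$ depend on disjoint sets of signs, so they are independent under $\mu$. Each is a product of independent factors $1+v_j$, where
$$v_j=-\frac{a_j(k)\,\epsilon_j}{1+r_j\epsilon_j},\qquad\mathbb Ev_j=0,\qquad\mathbb Ev_j^2=\frac{a_j(k)^2}{1-r_j^2},\qquad|v_j|=O(\eta).$$
Fix $p\in(1,2]$ with $p(2-\delta)<2$. A second-order expansion of $(1+v_j)^p$ and Lemma A.3(a) give
$$\mathbb E\Psi_k^p\le\exp\{(1+o(1))\,p(p-1)\lambda^2/2\}.$$
Independent centered variables satisfy $\mathbb E|\sum_kX_k|^p\le2\sum_k\mathbb E|X_k|^p$ (von Bahr and Esseen 1965). Hence
$$\mathbb E\Big|\frac1\nu\sum_k\Psi_k-1\Big|^p\le2\nu^{1-p}\big(1+\max_k\mathbb E\Psi_k^p\big)\le N^{(p-1)\{p(2-\delta)/2-1\}+o(1)}\to0 .$$

Substituting $\lambda^2\sim2\log N\sim\frac23\log\{K/(g^2U)\}$ into (1) gives $n_{\rm all}$. ∎

**Proof of Corollary 1.** The first claim is Proposition 3(a). For the second, $L\asymp J$ gives $Js^4\to0$. Apply Lemma A.5 with one set containing all the groups. ∎

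**Proof of Proposition 4.** For each cell $i$ in the block, let $\Delta_i$ be its effect minus its group's mean effect. Let $e_i$ be its estimate minus its group's mean estimate. Write $\bar e_j$ for the largest $|e_i|$ in group $j$, and set $\gamma=1/(2\max_j\bar e_j)$. If $e=0$, keep the baseline ranking.

Put a share $\gamma(\bar e_j+e_i)$ of cell $i$ in the front part and a share $\gamma(\bar e_j-e_i)$ in the back part. The two parts have equal mass in each group. The remainder takes equal shares of the group's cells, so its departures total zero. Lemma A.4 thus applies with
$$D=\gamma\sum_ie_i\Delta_i,\qquad h\le\gamma\sqrt{qm}\,\|e\|,$$
where the second bound is Cauchy–Schwarz.

The sum $\sum_ie_i\Delta_i=\sum_i\hat\beta_i\Delta_i$ has mean $mU$ and variance at most $\sigma^2mU$. By Chebyshev's inequality, it exceeds $mU/2$ except with probability at most $4\sigma^2/(mU)$. This exceptional event includes $e=0$.

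Also, $\mathbb E\|e\|^2\le m(U+\sigma^2)$. By Markov's inequality, $R\sqrt{qm}\,\|e\|\le mU/2$ except with probability at most $4qR^2(U+\sigma^2)/U^2$. Outside the two exceptional events, $D>Rh$. ∎

### A.3 Proofs for Section 4

Write $\tau_j=s\zeta_j$, $p_\ell(\tau)=\mathbb P(|\mathcal N(\tau,1)|>\ell)$, and $p_\ell=p_\ell(0)$.

**Lemma A.7 (Extreme signals).** *Let $\ell\ge2$ and $R\ge0$. In a block of $M$ groups with arbitrary $\tau_j$, define*
$$H=\sum_j\min(\tau_j^2,1),\qquad h=\#\{j:|Z_j|>\ell\},\qquad D=\sum_{j:|Z_j|>\ell}\tau_j\operatorname{sgn}Z_j .$$
*Then:*

*(a) $p_\ell\ell^2H/8\le\mathbb Eh-Mp_\ell\le H$;*

*(b) $\mathbb P(D\le Rh)\le\exp\big[p_\ell\{(e^{\ell R}-1)M-\ell^2H/8\}\big]$.*

*Proof.* (a) For $|\tau|\le1$,
$$p_\ell(\tau)=e^{-\tau^2/2}\int_{|y|>\ell}\cosh(\tau y)\phi(y)\,dy\ge p_\ell\Big(1-\frac{\tau^2}2\Big)\Big(1+\frac{\tau^2\ell^2}2\Big)\ge p_\ell\Big(1+\frac{\tau^2\ell^2}8\Big).$$
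Since $p_\ell(\tau)$ increases in $|\tau|$, the lower bound follows. The upper bound holds because $p_\ell(\cdot)$ is even, is at most one, and has second derivative at most $2\max|\phi'|<1$.

(b) Let $Y$ be standard normal. Then
$$\mathbb E\big[e^{-\ell\tau_j\operatorname{sgn}Z_j}\mathbf 1\{|Z_j|>\ell\}\big]=p_\ell\,e^{-\tau_j^2/2}\,\mathbb E\big[\cosh\{\tau_j(Y-\ell)\}\mid Y>\ell\big].$$
The overshoot $Y-\ell$ has density proportional to $e^{-\ell v}\phi(v)$ on $v>0$, so it is stochastically smaller than $|Y|$. The last expectation is therefore at most $e^{\tau_j^2/2}$, and the whole expression is at most $p_\ell$. By Markov's inequality,
$$\mathbb P(D\le Rh)\le\mathbb Ee^{\ell(Rh-D)}\le\prod_j\{1-p_\ell(\tau_j)+e^{\ell R}p_\ell\}\le\exp(e^{\ell R}Mp_\ell-\mathbb Eh).$$
Now apply (a). ∎

**Proof of Proposition 5.** The three claimed sizes correspond to
$$Js^4\asymp1,\qquad Ls^5\asymp(\log J)^{-1/2},\qquad Ls^5\asymp(\log J)^{1/2}.$$

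*Step 1: Qini.* When $\zeta=0$ no ranking wins, so a certifying rule issues one with probability at most $\alpha$. Under the uniform prior it issues one with probability at least $1-\alpha$. Lemma A.5 then bounds $Js^4$ away from zero.

Conversely, issue the ranking of Proposition 1 when $\|Z\|^2\ge J+C\sqrt J$. This statistic has mean $J+\|\tau\|^2$ and variance $2J+4\|\tau\|^2$. Take $C$ large. By Chebyshev's inequality, the rule issues with probability at most $\alpha$ when $\|\tau\|\le z$, and at least $1-\alpha$ when $\|\tau\|^2=2C\sqrt J$. When $\|\tau\|>z$, the ranking fails to win with probability below $\alpha$. So $Js^2=2C\sqrt J$ suffices.

*Step 2: the other lower bounds.* At the sizes considered, $\eta\to0$ and $L\eta=L^{4/5}J^{o(1)}$. For an integer $k\in[1,J]$, let the prior $P_k$ set $\zeta_j=0$ when $|j-k|\le L\eta$ and use fair signs elsewhere.

Consider the bound in Lemma A.1 at a capacity whose marginal group is $k$. The groups with $\zeta_j=0$ contribute at most zero. On the event in (2), every other group has $r_j\le\eta<x_j(k)$. By Lemma A.2 with $\lambda=0$, any rule wins at that capacity with $P_k$-probability at most $1/2+o(1)$. A rule that certifies a win there, or everywhere, thus issues a ranking with $P_k$-probability at most $1/2+\alpha+o(1)$.

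Under the uniform prior it issues one with probability at least $1-\alpha$. The corresponding laws of $Z$ must therefore differ by at least $1/2-2\alpha-o(1)$ in total variation. Each empty stretch has at most $M=2L\eta+1$ groups, and
$$Ms^4=4Ls^5\sqrt{\log J}+o(1).$$

For one capacity, take $k=\lceil uJ\rceil$ and $Ls^5=c/\sqrt{\log J}$. Lemma A.5 with $\nu=1$ gives a contradiction for small $c=c(\alpha)$.

For every capacity, the bound on the issuing probability holds under each $P_k$, and hence under their mixtures. Take $Ls^5=\sqrt{\log J}/25$ and $\nu\ge J^{1/5-o(1)}$ disjoint stretches. Then $e^{Ms^4}/\nu\le J^{4/25-1/5+o(1)}\to0$, and Lemma A.5 again gives a contradiction.

*Step 3: the rule.* Let $\Lambda=\log(1/\alpha)$ for one capacity and $\Lambda=\log(J/\alpha)$ for every capacity. Suppose $Ls^5=C\Lambda/\sqrt{\log J}$ for a large constant $C$. With $p_2=2\Phi(-2)$, set
$$M=\Big\lceil\frac{36\Lambda}{p_2^2s^4}\Big\rceil,\qquad W=\sqrt{M\Lambda},\qquad\ell=\sqrt{\tfrac12\log M},\qquad R=\frac{Ms}L .$$
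For large $J$, we have $s\le1$, $J^{1/3}\le M=o(J)$, and $\ell\ge2$.

For one capacity, use one block of $M$ groups with $u$ inside it. For every capacity, use all $J-M+1$ such blocks. A block *passes* if at least $Mp_2+2W$ of its groups have $|Z_j|>2$. The rule abstains unless all its blocks pass.

For each block, form the ranking of Lemma A.4 as follows. In groups with $|Z_j|>\ell$, the favored cell is the front part and the other cell is the back part. The other groups are left whole. The rule issues the average of these rankings.

In units of $\sqrt U/s$, a block's BATE range is at most $R$, and its front parts have the mass $h$ and departure $D$ of Lemma A.7. Gains are linear in the ranking, and each required capacity is inside some block. So the issued ranking wins whenever $D>Rh$ in every block.

*Step 4: power.* In a heterogeneous population, every block has $H=Ms^2\ge6W/p_2$. By Lemma A.7(a) with threshold $2$, its expected count is at least $Mp_2+3W$. By Hoeffding's inequality, it fails to pass with probability at most $e^{-2\Lambda}$. The sum over the blocks used is at most $\alpha$.

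*Step 5: validity.* Fix any $\zeta\in\mathbb R^J$. If some block has $H\le W$, its expected count is at most $Mp_2+W$. The rule then issues a ranking with probability at most $e^{-2\Lambda}\le\alpha$.

Otherwise every block has $H>W$. Our choices give
$$\frac{32RM}{W}=\frac{32M^{3/2}s}{L\sqrt\Lambda}=O\Big(\frac\Lambda{Ls^5}\Big)=O\Big(\frac{\sqrt{\log J}}C\Big),$$
which is at most $\ell$ for large $C$. It follows that $\ell R\le\ell^2W/(32M)\to0$, so
$$(e^{\ell R}-1)M\le2\ell RM\le\ell^2W/16 .$$
Lemma A.7(b) now gives $\mathbb P(D\le Rh)\le\exp(-p_\ell\ell^2W/16)$. Since $p_\ell=M^{-1/4-o(1)}$ and $W\ge\sqrt M$, this is at most $\exp(-M^{1/5})$ for large $J$. The probability that any block has $D\le Rh$ is thus at most $J\exp(-M^{1/5})$, which is eventually below $\alpha$. ∎

### A.4 Proof for Section 5

**Proof of Proposition 6.** Since $G\le G^*$, we may assume $s\le1$. Use the uniform prior and let $k=\lceil uJ\rceil$. Lemma A.1 and $|d_j|\le1$ give
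$$\frac{K\,\mathbb EG(u)}{\sqrt U}\le\sum_j\mathbb E\{r_j-x_j(k)\}_+\le L\,\mathbb Er_1^2+\mathbb Er_1\le2Ls^2+\sqrt2\,s,$$
where the last step uses $r_1\le s|Z_1|$.

A ranking that knows $\zeta$ can exchange the worse cell of group $k-i$ for the better cell of group $k+i$, for each $1\le i\le\min(L/2,\,k-1,\,J-k)$. Each exchange gains $(2-2i/L)\sqrt U/K\ge\sqrt U/K$. Since $L\le J$, we get $KG^*(u)/\sqrt U\ge c_uL$ in every heterogeneous population, for some $c_u>0$ and all large $K$. Dividing the two bounds proves the claim. ∎
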